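# Sharp Comparison of the Semidefinite Formulations of Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xie gave two exact mixed-integer semidefinite programs for selecting $k$ of $n$ features in sparse PCA. They proved the same optimality gap, $\min\{k,n/k\}$, for both continuous relaxations and observed that neither dominates the other. We ask how far apart the two bounds can be on the same matrix. The second never exceeds $\sqrt5-1\approx1.236$ times the first, and this constant is best possible. The first can exceed the second by a factor of exact order $\min\{k,\sqrt m\}$, where $m=\min\{d,n/k\}$ and $d$ is the rank. This factor reaches $\Theta(n^{1/3})$. We also show that the first relaxation, which has $n$ matrix blocks, is dominated by two known single-block relaxations, one of them at every branch-and-bound node. Finally, we determine its worst-case optimality gap, $\Theta(\min\{k,m/\ln(2m)\})$, with the sharp leading constant for large $k$.

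**Keywords:** Sparse PCA, Semidefinite Program, Mixed-Integer Program, Strength of Formulations, Optimality Gap

## 1. Introduction

For a nonzero covariance matrix $A\in\mathcal S^n_+$ and an integer $k\in[n]$, sparse principal component analysis (SPCA) asks for

$$w^*:=\max\{\lambda_{\max}(A_{S,S}): S\subseteq[n],\ |S|=k\}.\tag{1}$$

Write $A=C^\top C$, where $C\in\mathbb R^{d\times n}$ has columns $c_i$, and let $\overline Z:=\{z\in[0,1]^n:\sum_i z_i=k\}$. Li and Xie [13] model (1) by two mixed-integer semidefinite programs (MISDPs). We keep their names for the relaxation values. Relaxation (I) is $\overline w_1:=\max_{z\in\overline Z}H_1(z)$, where

$$H_1(z):=\max_{X,W_i\in\mathcal S^d_+}\Big\{\sum_i c_i^\top W_ic_i:\ \operatorname{tr}X=1,\ W_i\preceq X,\ \operatorname{tr}W_i=z_i\ \forall i\Big\}.\tag{2}$$

Relaxation (II) is

$$\overline w_3:=\max_{z\in\overline Z,\,Y\in\mathcal S^n_+}\Big\{\operatorname{tr}(AY):\ \operatorname{tr}Y=1,\ \sum_jY_{ij}^2\le Y_{ii}z_i,\ \Big(\sum_j|Y_{ij}|\Big)^2\le kY_{ii}z_i\ \forall i\Big\}.\tag{3}$$

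Both values lie in $[w^*,\min\{k,n/k\}w^*]$, and on the Pitprops data each is the better bound for some $k$ [13]. Someone who solves only one of them therefore faces a question: **how much can be lost by choosing the wrong formulation?** This paper answers it in both directions.

### 1.1. Relevant Literature

**Convex Relaxations:** The basic relaxation of d'Aspremont et al. [9] is

$$\overline w_4:=\max\{\operatorname{tr}(AY):Y\succeq0,\ \operatorname{tr}Y=1,\ \textstyle\sum_{i,j}|Y_{ij}|\le k\}.\tag{4}$$

A second line of work starts from the factor $C$ [11, 7, 8]. Dualizing the constraint $\sum_iz_i=k$ shows that $\overline w_1$ is the bound in [8, eq. (3)], so our results apply to that bound too. Recently, Cifuentes and Li [5] introduced the spartrahedron relaxation

$$\overline w_Q:=\max\{\operatorname{tr}(AY):\ 0\preceq Y\preceq k\operatorname{Diag}(Y_{11},\dots,Y_{nn}),\ \operatorname{tr}Y=1\}.\tag{5}$$

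**Comparison of Relaxations:** It is known that $\overline w_3\le\overline w_4$ [13], and that the T-relaxation of Kim, Tawarmalani and Richard [12] implies the inequalities in (3); see also [6]. These results compare feasible sets in the same variable $Y$. Relaxation (I) lives in a different space. To our knowledge, it has been compared with the others only numerically [2, 13].

**Optimality Gaps:** Chan et al. [4] study the gap of (4), and Cifuentes and Li [5] bound the gap of (5) from above. For the penalized form of (I), value-dependent guarantees are proved in [11, 8] by the Gaussian rounding of Ben-Tal and Nemirovski [1]. Section 6 uses that rounding idea.

### 1.2. Summary of Contributions

Throughout, $m:=\min\{d,n/k\}$.

(i) We prove $\overline w_3\le(\sqrt5-1)\overline w_1$ and $\overline w_4\le2\overline w_1$. Both constants are optimal.

(ii) We determine the worst case of $\overline w_1/\overline w_3$ up to an absolute constant for every $(n,k,d)$.

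(iii) We prove $\overline w_Q\le\overline w_1\le2\overline w_Q$. We also show that the T-relaxation prunes every branch-and-bound node that (I) prunes.

(iv) We determine the optimality gaps of (I) and (5) up to absolute constants. Li and Xie expected their gap bounds to be improvable. For (I), the term $n/k$ improves by exactly a logarithm, and the term $k$ cannot be improved in order.

**Table 1.** Worst-case ratios.

| Ratio | Supremum | Reference |
|---|---|---|
| $\overline w_3/\overline w_1$ | $\sqrt5-1$ | Theorem 1, Proposition 1 |
| $\overline w_4/\overline w_1$ | $2$ | Theorem 1, Proposition 1 |
| $\overline w_1/\overline w_3$ | $\Theta(\min\{k,\sqrt m\})$ | Theorem 2 |
| $\overline w_Q/\overline w_1$ and $\overline w_1/\overline w_Q$ | $1$ and $2$ | Theorem 3 |
| $\overline w_1/w^*$ and $\overline w_Q/w^*$ | $\Theta(\min\{k,m/\ln(2m)\})$ | Theorems 3 and 5 |

*Organization:* Section 2 rewrites (I) in factorized form. Sections 3 and 4 compare (I) with (II), and Section 5 compares it with single-block relaxations. Section 6 finds its optimality gap. Section 7 treats indefinite matrices, and Section 8 concludes.

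*Notation:* For $Y\in\mathcal S^n_+$, let $y_i$ be its $i$-th column, $p_i:=Y_{ii}$, $r_i:=\|y_i\|_1$ and $o_i:=y_i-p_ie_i$. If $p_i=0$, then $y_i=0$, and index $i$ is omitted from sums that divide by $p_i$ or $r_i$. We write $\varphi:=(1+\sqrt5)/2$, so that $\sqrt5-1=2/\varphi$. Three elementary facts are used repeatedly.

- **(F1)** If $0\preceq Y\preceq D$ and $D\succ0$, then $YD^{-1}Y\preceq Y$.
- **(F2)** By diagonal dominance, $Y\preceq\operatorname{Diag}(r)$. Hence $\sum_jY_{ij}^2/r_j\le p_i$ by (F1).
- **(F3)** If $\zeta\in[0,1]^n$ and $\sum_i\zeta_i\le k$, then $\lambda_{\max}(\sum_i\zeta_ic_ic_i^\top)\le w^*$, by convexity.

## 2. A Factorized Form of Relaxation (I)

This section builds the link between the variables of (2) and those of (3).

A *configuration* consists of a matrix $B\in\mathbb R^{d\times q}$, for any $q$, and vectors $u_1,\dots,u_n\in\mathbb R^q$ with $\|u_i\|_2\le1$. Its value and cost are

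$$\operatorname{val}:=\sum_i(c_i^\top Bu_i)^2,\qquad\operatorname{cost}:=\sum_i\|Bu_i\|_2^2.$$

**Lemma 1.**

(i) If $z\in\overline Z$, $\|B\|_F\le1$ and $\|Bu_i\|_2^2\le z_i$ for all $i$, then $\operatorname{val}\le H_1(z)$.

(ii) We have $\overline w_1=\max\{\operatorname{val}:\|B\|_F\le1,\ \operatorname{cost}\le k\}$, and the maximum is attained with $q=d$. It does not depend on the choice of the factor $C$.

(iii) There are $t,a\ge0$ with $t+a=\overline w_1$ such that every configuration satisfies

$$\operatorname{val}\le t\|B\|_F^2+\frac ak\operatorname{cost}.\tag{6}$$

*Proof.* See Appendix A.1. □

The next lemma turns the certificate (6) into a bound on $\operatorname{tr}(AY)$. Its hypothesis (7) does not involve $A$.

**Lemma 2.** Suppose that (6) holds with $t,a>0$, and put $\rho:=a/k$. Let $Y\succeq0$, and let $D\succ\rho Y$ be a diagonal matrix with

$$D_{ii}\ge t\,p_i+t\rho\,y_i^\top(D-\rho Y)^{-1}y_i\quad\forall i.\tag{7}$$

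Then $\operatorname{tr}(AY)\le\operatorname{tr}D$.

*Proof.* Let $V:=Y^{1/2}$ and $K:=I-\rho VD^{-1}V\succ0$. The Woodbury identity gives $K^{-1}=I+\rho V(D-\rho Y)^{-1}V$. Define

$$B:=CVK^{1/2},\qquad u_i:=\sqrt{t/D_{ii}}\;K^{-1/2}Ve_i.$$

Condition (7) says exactly that $\|u_i\|_2\le1$. Since $Bu_i=\sqrt{t/D_{ii}}\,Cy_i$, the right-hand side of (6) equals

$$t\operatorname{tr}\big(CV(K+\rho VD^{-1}V)VC^\top\big)=t\operatorname{tr}(AY).$$

By Cauchy–Schwarz, the left-hand side is $t\sum_i(AY)_{ii}^2/D_{ii}\ge t\operatorname{tr}(AY)^2/\operatorname{tr}D$. The claim follows. □

## 3. Relaxation (II) Loses at Most a Factor $\sqrt5-1$

### 3.1. The Upper Bound

We will apply Lemma 2 with a matrix $D$ that has three parts: one for the trace constraint and one for each family of inequalities in (3). The following scalar lemma supplies their weights.

**Lemma 3.** Let $t,a>0$ with $t+a=1$. There are $\alpha,\gamma>0$ and $\beta\ge0$ with $\alpha+\beta+\gamma\le\sqrt5-1$ such that

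$$\frac{a\kappa}{\alpha+\gamma\kappa^2}+\frac t{\alpha+\beta\kappa}\le1\quad\forall\kappa\ge0.\tag{8}$$

*Proof.* See Appendix A.2. □

**Theorem 1.** Every instance satisfies $\overline w_3\le(\sqrt5-1)\,\overline w_1$ and $\overline w_4\le2\,\overline w_1$.

*Proof.* Inequality (6) remains true if $t$ and $a$ are increased slightly. After rescaling $A$, it therefore suffices to assume (6) with $t,a>0$ and $t+a=1$, and to bound $\operatorname{tr}(AY)$ by $\sqrt5-1$ or by $2$, respectively. Inequality (6) also survives the deletion of columns of $C$, so we may assume that all $p_i>0$. Put

$$\rho:=\frac ak,\qquad\kappa_i:=\frac{r_i}{kp_i},\qquad f_{ij}:=\frac{Y_{ij}^2}{r_j}.$$

Then $\rho r_i=a\kappa_ip_i$, and $\sum_jf_{ij}\le p_i$ by (F2).

**Part (i).** Let $(z,Y)$ be feasible to (3). Summing each family of inequalities gives

$$\sum_{i,j}f_{ij}\kappa_j=\sum_j\frac{\|y_j\|_2^2}{kp_j}\le1,\qquad\sum_ip_i\kappa_i^2=\sum_i\frac{r_i^2}{k^2p_i}\le1.$$

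Take $\alpha,\beta,\gamma$ from Lemma 3 and set

$$D_{ii}:=\alpha p_i+\beta\sum_jf_{ij}\kappa_j+\gamma p_i\kappa_i^2.$$

Then $\operatorname{tr}D\le\sqrt5-1$, so it remains to check the hypotheses of Lemma 2.

Let $h_j:=\alpha+\gamma\kappa_j^2-a\kappa_j$. Inequality (8) at $\kappa=0$ gives $\alpha\ge t$. At $\kappa=\kappa_j$, it gives

$$h_j>0\qquad\text{and}\qquad ta\kappa_j/h_j\le\alpha-t+\beta\kappa_j.$$

By (F2), $D-\rho Y\succeq D-\rho\operatorname{Diag}(r)\succeq\operatorname{Diag}(p_jh_j)\succ0$. Hence

$$t\rho\,y_i^\top(D-\rho Y)^{-1}y_i\le\sum_j\frac{t\rho Y_{ij}^2}{p_jh_j}=\sum_jf_{ij}\frac{ta\kappa_j}{h_j}\le(\alpha-t)p_i+\beta\sum_jf_{ij}\kappa_j.$$

Adding $tp_i$ proves (7).

**Part (ii).** Let $Y$ be feasible to (4), and set $D_{ii}:=(t+\sqrt{ta})p_i+(a+\sqrt{ta})r_i/k$. By (F2), $D-\rho Y\succeq\sqrt{ta}\operatorname{Diag}(r)/k\succ0$. The last term of (7) is thus at most $\sqrt{ta}\sum_jf_{ij}\le\sqrt{ta}\,p_i$, so (7) holds. Finally, $\operatorname{tr}D\le1+2\sqrt{ta}\le2$. □

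### 3.2. Tightness

Both constants are approached by rank-one matrices. Dey et al. [10] used rank-one instances in a similar way for the nonconvex $\ell_1$-relaxation.

**Example 1.** Let $L:=k^2$, and index the features by $0,1,\dots,L$. Take $d=1$, $c_0=1$, and $c_j=k^{-1/2}$ for $j\in[L]$.

**Proposition 1.** In Example 1, $\overline w_3/\overline w_1\to\sqrt5-1$ and $\overline w_4/\overline w_1\to2$ as $k\to\infty$.

*Proof.* Since $d=1$, problem (2) forces $W_i=z_i$. Thus $\overline w_1=w^*=2-1/k$.

Fix $s\in(0,1)$, and let $x_0:=\sqrt s$ and $x_j:=\sqrt{sk}/L$. For large $k$, obtain $Y$ from $xx^\top$ by raising the diagonal entries with $j\in[L]$ to $(1-s)/L$. Then $Y\succeq0$, $\operatorname{tr}Y=1$ and $\operatorname{tr}(AY)\ge(Cx)^2=4s$.

For large $k$, we have $\sum_{i,j}|Y_{ij}|\le s(1+\sqrt k)^2+1\le k$. So $Y$ is feasible to (4), and we may let $s\uparrow1$.

For (3), take $z_0:=1$ and $z_j:=(k-1)/L$. Row $0$ is feasible for large $k$, because $\|y_0\|_2^2=s^2(1+1/k)$ and $r_0=s(1+\sqrt k)$. For $j\in[L]$,

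$$L^2\|y_j\|_2^2\le s^2k+2,\qquad Lr_j\le sk+\sqrt k+1,\qquad L^2p_jz_j=(1-s)(k-1).$$

Both inequalities of (3) therefore hold for large $k$ whenever $s^2<1-s$, that is, $s<1/\varphi$. Letting $s\uparrow1/\varphi$ gives the ratio $2/\varphi$. Theorem 1 gives the matching upper bounds. □

As a by-product, the worst-case optimality gap of (II) over rank-one matrices is exactly $\sqrt5-1$.

## 4. Relaxation (I) Can Lose a Polynomial Factor

We now map solutions in the opposite direction. The first lemma is a feasibility test for (3), and the second produces candidates for it.

**Lemma 4.** Let $k\ge2$, $Y\succeq0$ and $\operatorname{tr}Y=1$. If

$$\sum_i\frac1{p_i}\Big(\|o_i\|_2^2+\frac{\|o_i\|_1^2}{k-1}\Big)\le k-1,\tag{9}$$

then $(z,Y)$ is feasible to (3) for some $z\in\overline Z$.

*Proof.* See Appendix A.3. □

**Lemma 5.** Let $k\ge3$. There are a unit vector $\xi\in\mathbb R^n$ and a matrix $R$ of rank at most $d$ such that

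$$0\preceq R\preceq(k-1)I,\qquad R_{ii}\le1\ \ \forall i,\qquad\sum_{i,j}A_{ij}R_{ij}\xi_i\xi_j\ge\overline w_1/2.$$

*Proof.* Take an optimal configuration with $q=d$ from Lemma 1(ii). Define

$$M:=\sum_iu_iu_i^\top,\quad P:=\frac{(k-2)I+M}{k-1},\quad R_{ij}:=u_i^\top P^{-1}u_j,\quad\xi_i:=\frac{c_i^\top Bu_i}{\sqrt{\overline w_1}}.$$

The nonzero eigenvalues of $R$ are those of $P^{-1}M$, which are at most $k-1$. Since $M\succeq u_iu_i^\top$, we have $R_{ii}\le(k-1)\|u_i\|_2^2/(k-2+\|u_i\|_2^2)\le1$. Finally,

$$\overline w_1=\Big\langle BP^{1/2},\sum_i\xi_ic_iu_i^\top P^{-1/2}\Big\rangle^2\le\|BP^{1/2}\|_F^2\sum_{i,j}A_{ij}R_{ij}\xi_i\xi_j,$$

and $\|BP^{1/2}\|_F^2\le(k-2+\operatorname{cost})/(k-1)\le2$. □

For $\theta\in[0,1]$, define

$$Y^\theta:=\operatorname{Diag}(\xi)\big[\theta R+\operatorname{Diag}(1-\theta R_{ii})\big]\operatorname{Diag}(\xi).\tag{10}$$

This matrix is positive semidefinite, has diagonal entries $\xi_i^2$, and satisfies $\operatorname{tr}(AY^\theta)\ge\theta\overline w_1/2$.

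Our lower bounds rest on the following observation.

**Lemma 6.** If $C$ has $q$ rows and at least $kq$ columns of unit length, then $\overline w_1\ge k$.

*Proof.* Take $B=I/\sqrt q$. Let $u_i=c_i$ for $kq$ unit columns and $u_i=0$ otherwise. The value and the cost both equal $k$. □

In particular, (I) returns the trivial bound $k$ on every correlation matrix of rank at most $n/k$, whatever the data.

**Theorem 2.**

(i) Every instance satisfies $\overline w_1\le\min\{k,2\sqrt{m+1}\}\,\overline w_3$.

(ii) For all $n$ and all $k,d\in[n]$, some $A\in\mathcal S^n_+$ of rank at most $d$ satisfies $\overline w_1\ge\frac15\min\{k,\sqrt m\}\,\overline w_3$.

Hence the worst case of $\overline w_1/\overline w_3$ in dimension $n$ is $\Theta(n^{1/3})$.

*Proof.* **Part (i).** We have $\overline w_1\le kw^*\le k\overline w_3$, which also settles the case $k\le2$. Let $k\ge3$. Since $R^2\preceq(k-1)R$,

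$$\sum_{j\ne i}R_{ij}^2\le(k-1)R_{ii}-R_{ii}^2\le k-2\quad\forall i.$$

Together with the rank bound, this gives

$$\sum_i\sum_{j\ne i}R_{ij}^2\le\min\{n(k-2),\,d(k-1)^2\}\le m(k-1)^2.$$

For $Y^\theta$, we have $\|o_i\|_2^2/p_i=\theta^2\sum_{j\ne i}\xi_j^2R_{ij}^2$. Cauchy–Schwarz gives $\|o_i\|_1^2/p_i\le\theta^2\sum_{j\ne i}R_{ij}^2$. The left-hand side of (9) is thus at most $\theta^2(m+1)(k-1)$. Now take $\theta=(m+1)^{-1/2}$ and apply Lemma 4.

**Part (ii).** If $m<4$, take $A=e_1e_1^\top$. Otherwise, let $q$ be the largest power of $4$ with $q\le m$. For such $q$, the space $\mathbb R^q$ has $q/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm q^{-1/2}$ [3]. List $k$ bases by cycling through this family. Use their $kq$ vectors, padded with zero vectors, as the columns of $C$. By Lemma 6, $\overline w_1\ge k$.

Write $A=A_0+E$, where $A_0$ keeps the entries between equal vectors. Up to a permutation, $A_0$ consists of all-ones diagonal blocks of size at most $1+2k/q$ and a zero block. Also, $|E_{ij}|\le q^{-1/2}$. Therefore

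$$\overline w_3\le\overline w_4\le\lambda_{\max}(A_0)+kq^{-1/2}\le1+2k/\sqrt q\le1+4k/\sqrt m.$$

This proves (ii). The last claim follows by taking $d=n$ and maximizing over $k$. □

Branching does not repair this loss. Let $k\ge6$ be even, let $q\ge k^2$ be a power of $4$, and let $n=kq$ in the construction above. Then $A_0=I$, so (II) proves $w^*\le2$ at the root.

Now consider a node that fixes at most $k/2$ variables to one and at most $n/4$ to zero. At least $n/2$ variables remain free. Using $n/2$ of them in the configuration of Lemma 6 shows, by Lemma 1(i), that the bound from (I) at this node is at least $k/2$. A tree that branches on the $z_i$ and proves $w^*<k/2$ with (I) must therefore contain every path of length $n/4$ with $k/2$ ones. It has at least $\binom{n/4}{k/2}$ nodes.

The advantage of (II) comes from the $\ell_1$ constraint, since (3) and (4) always agree within a constant.

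**Proposition 2.** Every instance satisfies $\overline w_4\le2\overline w_3$.

*Proof.* For $k=1$, both values equal $w^*$. Let $k\ge2$ and let $Y$ be feasible to (4), so that $\sum_i\|o_i\|_1\le k-1$. Choose $\delta_i\ge\|o_i\|_1/(k-1)$ with $\sum_i\delta_i=1$, and put $Y':=(Y+\operatorname{Diag}(\delta))/2$. Then $2Y'_{ii}\ge r_i/(k-1)$. By (F2), the left-hand side of (9) for $Y'$ is at most

$$\frac{k-1}2\sum_i\Big(\frac{\|y_i\|_2^2}{r_i}+\frac{\|o_i\|_1}{k-1}\Big)\le k-1.$$

Since $\operatorname{tr}(AY')\ge\operatorname{tr}(AY)/2$, Lemma 4 completes the proof. □

## 5. One Semidefinite Block Suffices

Relaxation (I) needs a matrix variable for every feature. This section shows that a single $n\times n$ block is at least as strong.

Given $Y\succeq0$ with $\operatorname{tr}Y=1$ and $\lambda:=\operatorname{tr}(AY)>0$, let $B:=CY^{1/2}/\sqrt\lambda$ and $u_i:=Y^{1/2}e_i/\sqrt{p_i}$, with $u_i:=0$ if $p_i=0$. This configuration satisfies

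$$\|B\|_F=1,\qquad\operatorname{val}=\sum_i\frac{(AY)_{ii}^2}{\lambda p_i}\ge\lambda,\qquad\|Bu_i\|_2^2=\frac{y_i^\top Ay_i}{\lambda p_i}.\tag{11}$$

### 5.1. The Spartrahedron Relaxation

**Theorem 3.** Every instance satisfies $\overline w_Q\le\overline w_1\le2\overline w_Q$, and neither constant can be improved.

*Proof.* Let $Y$ be optimal to (5). By (F1), $\sum_iy_iy_i^\top/p_i\preceq kY$. The configuration (11) thus has cost at most $k$, and $\overline w_Q\le\overline w_1$. Equality holds in Example 1.

For $k\le2$, the upper bound follows from $\overline w_1\le kw^*$. For $k\ge3$, the bracketed matrix in (10) is at most $kI$. So $Y^1$ is feasible to (5) and has value at least $\overline w_1/2$.

For tightness, modify Example 1 by taking $c_0=e_1$ and $c_j=e_2/\sqrt k$ in $\mathbb R^2$. Every $Y$ feasible to (5) satisfies

$$\operatorname{tr}(AY)=Y_{00}+\frac1k\sum_{i,j\in[L]}Y_{ij}\le\operatorname{tr}Y=1.$$

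In (2), take $\eta=(k-1)/L$, $X=W_0=\operatorname{Diag}(1-\eta,\eta)$ and $W_j=\eta e_2e_2^\top$. The value is $2-\eta-1/k$, which tends to $2$. □

Thus the optimality certificates of [7], which establish that (I) is exact, also establish that (5) is exact.

### 5.2. Dominance at Every Node

For branch and bound, we need a comparison at each fractional $z$. Following [12], let $T_{ij}$ model $z_ix_j^2$, where $x$ is the sparse principal component. Let $H_T(z)$ be the maximum of $\operatorname{tr}(AY)$ over $Y\succeq0$ with $\operatorname{tr}Y=1$ and over $T\in\mathbb R^{n\times n}$, subject to

$$0\le T_{ij}\le Y_{jj},\quad\sum_jT_{ij}=z_i,\quad\sum_iT_{ij}=kY_{jj},\quad Y_{ij}^2\le T_{ij}T_{ji}.\tag{12}$$

These constraints are part of the T-relaxation, and they imply both families of inequalities in (3).

**Theorem 4.** Every $z\in\overline Z$ satisfies $H_T(z)\le\max\{H_1(z),w^*\}$.

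*Proof.* Let $(Y,T)$ be feasible with value $\lambda>w^*$. If $p_i>0$, then $(T_{ji}/p_i)_j\in\overline Z$. For every unit vector $v\in\mathbb R^d$, Cauchy–Schwarz and (F3) give

$$(v^\top Cy_i)^2\le\Big(\sum_jT_{ij}\Big)\sum_jT_{ji}(c_j^\top v)^2\le z_ip_iw^*.$$

In (11), we therefore have $\|Bu_i\|_2^2\le z_iw^*/\lambda\le z_i$. Lemma 1(i) yields $\lambda\le H_1(z)$. □

Consequently, any branch-and-bound tree that certifies optimality with either MISDP of [13] also certifies it with (12).

## 6. The Optimality Gap of Relaxation (I)

Let $\Gamma(n,k,d)$ be the supremum of $\overline w_1/w^*$ over nonzero $A\in\mathcal S^n_+$ of rank at most $d$. When $m=n/k$, the upper bound below can also be extracted from [8, Proposition 3.1]. We add the dependence on the rank and the matching lower bound.

**Theorem 5.** We have $\Gamma(n,k,d)=\Theta(\min\{k,m/\ln(2m)\})$, with absolute constants. If $m\to\infty$ and $k\ln m/m\to\infty$, then

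$$\Gamma(n,k,d)=(1+o(1))\frac m{2\ln m}.$$

In particular, the worst-case gap in dimension $n$ is $\Theta(\sqrt{n/\ln n})$.

*Proof.* Fix $\epsilon\in(0,1/2)$. We proceed in three steps.

**Step 1 (rescaling).** There is a configuration with value $\overline w_1$, cost at most $k$, and

$$\|B\|_F^2\le1+1/\epsilon,\qquad\|B\|_F^2\sum_i\|u_i\|_2^2\le(1+\epsilon)km.\tag{13}$$

To see this, start from an optimal configuration with $q=d$. If $m=n/k$, it already satisfies (13). If $m=d$, let $M:=\sum_iu_iu_i^\top$ and $P:=I+M/(\epsilon k)$, and replace $(B,u_i)$ by $(BP^{1/2},P^{-1/2}u_i)$. The products $Bu_i$ do not change. The new matrix has squared norm at most $1+1/\epsilon$, and the new vectors have total squared norm $\operatorname{tr}(P^{-1}M)\le\epsilon kd$.

**Step 2 (upper bound).** Let $g\sim N(0,I_d)$ and $\tau>0$. Put $\pi_0:=\Pr(|g_1|>\tau)$ and $\pi_2:=\mathbb E[g_1^2;|g_1|>\tau]\ge\tau^2\pi_0$. Define

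$$v:=Bg,\qquad\zeta_i:=\|u_i\|_2^2\,\mathbf 1\{|u_i^\top g|>\tau\|u_i\|_2\}\in[0,1].$$

Splitting $g$ into its component along $u_i$ and the orthogonal component gives

$$\pi_2u_iu_i^\top\preceq\mathbb E[\zeta_igg^\top]\preceq\pi_2u_iu_i^\top+\pi_0\|u_i\|_2^2I.$$

Applying (F3) to $\zeta/(1+\sum_i\zeta_i/k)$ gives

$$\sum_i\zeta_i(c_i^\top v)^2\le w^*\|v\|_2^2\Big(1+\frac1k\sum_i\zeta_i\Big).$$

Taking expectations and using (13), we obtain $\pi_2\overline w_1\le w^*\big(1+1/\epsilon+\pi_2+(1+\epsilon)\pi_0m\big)$. Hence

$$\frac{\overline w_1}{w^*}\le1+\frac1{\tau^2}\Big((1+\epsilon)m+\frac{1+1/\epsilon}{\pi_0}\Big).$$

For bounded $m$, take $\tau=1$. For large $m$, take $\tau^2=2(1-\epsilon)\ln m$. Then $1/\pi_0=O(\tau m^{1-\epsilon})=o(m)$, and the ratio is at most $\big(\frac{1+\epsilon}{1-\epsilon}+o(1)\big)\frac m{2\ln m}$. It is also at most $k$ by [13].

**Step 3 (lower bound).** Let $q:=\lfloor m\rfloor$. Draw $kq$ independent columns uniformly from $\{\pm q^{-1/2}\}^q$, and pad with zero columns. By Lemma 6, $\overline w_1\ge k$ for every outcome.

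For a unit vector $v$, the variable $\omega:=\sqrt q\,c_i^\top v$ satisfies $\mathbb Ee^{s\omega}\le e^{s^2/2}$. Averaging over $s\sim N(0,1-\epsilon)$ gives $\mathbb Ee^{(1-\epsilon)\omega^2/2}\le\epsilon^{-1/2}$.

The unit sphere has a subset $\mathcal N$ of size at most $(3/\epsilon)^q$ such that $\lambda_{\max}(G)\le(1-2\epsilon)^{-1}\max_{v\in\mathcal N}v^\top Gv$ for all $G\succeq0$ [14, Lemmas 5.2 and 5.4]. Summing over the at most $(eq)^k$ sets $S$ of $k$ random columns gives

$$\mathbb E\sum_S\sum_{v\in\mathcal N}\exp\Big(\frac{(1-\epsilon)q}2\sum_{i\in S}(c_i^\top v)^2\Big)\le(eq)^k(3/\epsilon)^q\epsilon^{-k/2}.$$

Some outcome therefore has

$$w^*\le\frac2{(1-\epsilon)(1-2\epsilon)}\Big(\ln\frac3\epsilon+\frac kq\ln\frac{eq}{\sqrt\epsilon}\Big).$$

Taking $\epsilon=1/4$ in Steps 2 and 3 gives the order of $\Gamma$. Letting $\epsilon\downarrow0$ after passing to the limit gives the leading constant. Maximizing over $k$ and $d$ gives the last claim. □

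By Theorem 3, the gap of the spartrahedron relaxation (5) has the same order.

## 7. Extension to Indefinite Matrices

Relaxation (I) requires $A\succeq0$. For sparse SVD, Li and Xie apply it to $A+sI$ and then subtract $s$. The shift changes the bound, and its limit gives another link between the two formulations.

**Proposition 3.** Let $A$ be symmetric. As $s\to\infty$, the value $\overline w_1(A+sI)-s$ converges to the optimal value $\widehat w$ of (3) with the inequalities $(\sum_j|Y_{ij}|)^2\le kY_{ii}z_i$ removed.

*Proof.* Use $C=(A+sI)^{1/2}=\sqrt s\,I+A/(2\sqrt s)+O(s^{-3/2})$. Uniformly over $0\preceq W_i\preceq X$ with $\operatorname{tr}X=1$,

$$\sum_ic_i^\top W_ic_i-s=-s\sum_i(X-W_i)_{ii}+\sum_ie_i^\top AW_ie_i+O(1/s).\tag{14}$$

Let $(z,Y)$ attain $\widehat w$. Take $X=Y$ and $W_i=y_iy_i^\top/p_i\preceq Y$, with $W_i=0$ if $p_i=0$. Then $W_ie_i=y_i$, so (14) equals $\widehat w+O(1/s)$. Moreover, $\operatorname{tr}W_i\le z_i$, and moving $W_i$ toward $X$ restores equality without lowering the objective. The limit inferior is thus at least $\widehat w$.

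By this bound and (14), optimal solutions satisfy $\sum_i(X-W_i)_{ii}=O(1/s)$. Each of their limit points therefore has $W_ie_i=Xe_i$, and hence

$$\sum_jX_{ij}^2=e_i^\top W_i^2e_i\le z_iX_{ii}.$$

Dropping the nonpositive term in (14) shows that the limit superior is at most $\widehat w$. □

## 8. Conclusion

Choosing (II) over (I) costs at most a factor $\sqrt5-1$, while choosing (I) over (II) can cost $\Theta(n^{1/3})$. Up to factors of two, the four relaxations (2)–(5) fall into two classes, $\{\overline w_1,\overline w_Q\}$ and $\{\overline w_3,\overline w_4\}$. The constraints (12) retain the strength of both MISDPs with one semidefinite block.

Two constants remain undetermined. One is the leading constant in Theorem 2. The other is the supremum of $\overline w_4/\overline w_3$, which Propositions 1 and 2 place in $[\varphi,2]$.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

**Part (i).** Choose $X\succeq BB^\top$ of trace one, and let $W_i:=Bu_iu_i^\top B^\top\preceq X$. The objective of (2) equals $\operatorname{val}$. Moving each $W_i$ toward $X$ until its trace is $z_i$ does not decrease it.

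**Part (ii).** If $\|B\|_F\le1$ and $\operatorname{cost}\le k$, then some $z\in\overline Z$ dominates $(\|Bu_i\|_2^2)_i$. Part (i) gives $\operatorname{val}\le\overline w_1$.

Conversely, take an optimal solution of (I). Let $B:=X^{1/2}$ and $b_i:=W_ic_i/\sqrt{c_i^\top W_ic_i}$, with $b_i:=0$ if the denominator vanishes. By Cauchy–Schwarz, $b_ib_i^\top\preceq W_i\preceq BB^\top$. Hence $b_i=Bu_i$ for some $u_i$ with $\|u_i\|_2\le1$. Moreover, $(c_i^\top b_i)^2=c_i^\top W_ic_i$ and $\|b_i\|_2^2\le z_i$.

Any other factor of $A$ has the form $QC$, where $Q$ is a partial isometry with $Q^\top QC=C$. Replacing $B$ by $QB$ preserves the value and increases neither the norm nor the cost. By symmetry, the maximum is the same for both factors.

**Part (iii).** For $b\ge0$, let $F(b)$ be the optimal value of (2) when the constraints $\operatorname{tr}W_i=z_i$ are replaced by $\sum_i\operatorname{tr}W_i\le b$. The function $F$ is concave and nondecreasing, with $F(0)=0$ and $F(k)=\overline w_1$. Let $\rho\ge0$ be a supergradient at $k$, and set $a:=\rho k$ and $t:=\overline w_1-a$. Then $F(b)\le t+\rho b$ for all $b\ge0$, and $b=0$ shows that $t\ge0$.

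If $\|B\|_F=1$, then $\operatorname{val}\le F(\operatorname{cost})$, which gives (6). Both sides of (6) are homogeneous of degree two in $B$, so it holds for all $B$. □

### A.2. Proof of Lemma 3

**Case a: $2t\le\varphi a$,** that is, $t\le1/\sqrt5$. Take $\alpha=2/\sqrt5$, $\beta=0$ and $\gamma=\alpha/\varphi^2$. Their sum is $2/\varphi$. Since $\alpha+\gamma\kappa^2\ge2\alpha\kappa/\varphi$, the left-hand side of (8) is at most $(\varphi(1-t)/2+t)/\alpha$. This expression increases in $t$ and equals $1$ at $t=1/\sqrt5$.

**Case b: $\varphi a\le2t\le3\varphi a$.** Let $\theta:=2\varphi a/(2t+\varphi a)\in[1/2,1]$, and take

$$\alpha=2t\theta=\varphi a(2-\theta),\qquad\beta=2t(1-\theta)/\varphi,\qquad\gamma=a\theta/\varphi.$$

Then $\varphi(\alpha+\beta+\gamma)=(\alpha+\beta\varphi)+(\alpha/\varphi+\gamma\varphi)=2t+2a=2$.

Write $\kappa=\varphi x$, $U:=2-\theta+\theta x^2$ and $V:=\theta+(1-\theta)x$. The left-hand side of (8) equals $x/U+1/(2V)$. It is at most $1$ because

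$$2UV-2xV-U=(x-1)^2\big[(2\theta-1)(2-\theta)+2\theta(1-\theta)x\big]\ge0.$$

**Case c: $2t\ge3\varphi a$,** that is, $a\le2/\varphi^4$. Take $\alpha=t$, $\beta=3a/2$ and $\gamma=a/(2\varphi)$. Their sum is $1+\varphi a/2\le1+\varphi^{-3}=\sqrt5-1$. Inequality (8) follows from

$$\beta(t+\gamma\kappa^2)-a(t+\beta\kappa)=\frac{ta}2-\frac{3a^2}2\kappa+\frac{3a^2}{4\varphi}\kappa^2\ge\frac{3a^2}{4\varphi}(\kappa-\varphi)^2\ge0.\qquad\square$$

### A.3. Proof of Lemma 4

Let $\widehat z_i:=\max\{\|y_i\|_2^2,\,r_i^2/k\}/p_i$, with $\widehat z_i:=0$ if $p_i=0$. We have $\|y_i\|_2^2=p_i^2+\|o_i\|_2^2$, and Cauchy–Schwarz gives $r_i^2/k\le p_i^2+\|o_i\|_1^2/(k-1)$. Hence (9) implies $\sum_i\widehat z_i\le k$. It follows that $\sum_ir_i\le\sum_i\sqrt{kp_i\widehat z_i}\le k$.

Next, $Y^2\preceq Y$ gives $\|y_i\|_2^2\le p_i$. If $\sigma$ is the sign vector of $y_i$, then

$$r_i^2=(e_i^\top Y\sigma)^2\le p_i\,\sigma^\top Y\sigma\le kp_i.$$

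Thus $\widehat z_i\le1$ for all $i$. Some $z\in\overline Z$ therefore satisfies $z\ge\widehat z$, and $(z,Y)$ is feasible to (3). □
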